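# Minimal penalties for FDR control and their predictive cost in ordered Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression with ordered variables, a heavier penalty lowers the false discovery rate (FDR) but can damage prediction. We ask how much of this damage is unavoidable. As $\alpha\to0$, we identify the smallest penalty that keeps the FDR below $\alpha$ for every signal, on the range of dimensions where Mallows' penalty is too light. We deduce that the best remainder such a penalty can achieve in an oracle inequality is an explicit constant times $\sigma^2/\alpha$. The key step is a comparison inequality for the time at which a chi-squared random walk reaches its maximum. No data-dependent calibration of the multiplicative constant in the penalty improves on the order $\sigma^2/\alpha$. In contrast, a simple rule that does not minimize a penalized criterion pays only order $\sigma^2\log(1/\alpha)$.

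**Keywords:** Ordered variable selection · Minimal penalty · FDR · Oracle inequality · Random walk

## 1. Introduction.

### 1.1 Problem statement.

Let
$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X$ is a deterministic $n\times p$ matrix whose active columns come first. A standard way to choose the number $r$ of columns to keep is to minimize the residual sum of squares plus $K\sigma^2r$. Every $K>1$ controls the predictive risk (PR) [1], and $K=2$ gives Mallows' $C_p$.

Lacroix and Martin [2] bound the FDR of the selected model as a function of $K$ and $\beta^*$. They then calibrate $K$ from the data, with the aim of lowering the FDR while keeping the PR of Mallows' rule. Their calibration is supported by simulations.

This leaves open what the best possible trade-off is. *Among all penalties and all calibrations of $K$ that guarantee an FDR of at most $\alpha$, how small can the loss in prediction be?*

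### 1.2 Related works.

**Penalized criteria for nested models.** Birgé and Massart [1] introduced minimal penalties for prediction. Oracle inequalities for ordered families go back to Kneip [3], and our risk upper bounds use maximal inequalities in the manner of [3, 4]. Shibata [5], Woodroofe [6] and Zhang [7] described the overfit of a *linear* penalty through Spitzer's theory of random walks [8]. The series $\mu$ used below comes from that work.

**Penalties built from multiple testing.** For unordered variables, the Benjamini–Hochberg procedure [9] was turned into a penalty in [10, 11]. Our penalty follows the same recipe, with $\mu$ in place of the expected number of null variables above a threshold. For ordered hypotheses, G'Sell et al. [12] give stopping rules that control the FDR.

**Conflicts between selection and estimation.** Yang [13] showed that consistent selection and minimax-rate estimation are incompatible. Song and Cheng [14] quantify the FDR of rate-minimax estimators of unordered sparse vectors. In ordered families, Lepski's method [15], as calibrated by Spokoiny and Willrich [16], combines a small probability of overfitting with an oracle bound.

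To our knowledge, no earlier result gives the least size, or the least predictive cost, of an arbitrary FDR-controlling penalty on nested models.

### 1.3 Main contributions.

**A minimal penalty for the FDR:** we give an explicit concave penalty whose worst-case FDR is at most $(1+o(1))\alpha$. On the relevant range of dimensions, it lies below every penalty with a slightly smaller worst-case FDR (Theorem 3.3). The competing penalties need not be smooth or concave.

**The exact cost of penalization:** in an oracle inequality with leading constant $C>1$, the best remainder under FDR control is asymptotic to
$$\frac{\sigma^2}{\alpha}\sum_{j\ge1}\frac1j\,\mathbb E\big(\chi^2_j-(C+1)j\big)_+ .$$
Moreover, every FDR-controlling penalty loses at least about $0.68\,\sigma^2/\alpha$ to Mallows' rule on some signal (Theorem 4.1).

**A limit on every calibration of $K$:** the order $1/\alpha$ persists when $K$ is an arbitrary function of the data, as in the algorithm of [2] (Theorem 4.2). A rule of Lepski's type has an exponentially smaller remainder (Proposition 4.3).

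### 1.4 Outline of the paper.

Section 2 fixes the framework. Section 3 identifies the minimal penalty, and Section 4 draws the consequences for prediction. Section 5 discusses the limits of the results. All proofs are gathered in Section 6.

## 2. Model and notations.

The variance $\sigma^2$ is known. Set $q=\min(n,p)$, assume $X_1,\dots,X_q$ linearly independent, and let $m_r=\mathrm{Span}(X_1,\dots,X_r)$ for $0\le r\le q$. As in [2], $\beta^*$ is *ordered*: for some $D\le q$, we have $\beta^*_j\neq0$ exactly when $j\le D$.

Let $u_1,\dots,u_q$ be the Gram–Schmidt basis of $X_1,\dots,X_q$, and put
$$y_k=\langle Y,u_k\rangle/\sigma=\theta_k+\xi_k,\qquad V_r=\sum_{k\le r}y_k^2 ,$$
where $\theta_k=\langle X\beta^*,u_k\rangle/\sigma$ and the $\xi_k$ are i.i.d. $\mathcal N(0,1)$. The least-squares estimator $\hat\beta_{m_r}$ has residual sum of squares $\|Y\|^2-\sigma^2V_r$.

**Rules.** A *rule* is a statistic $\hat r\in\{0,\dots,q\}$. A *penalty* is a deterministic nondecreasing sequence with $\mathrm{pen}(0)=0$, expressed in units of $\sigma^2$. It defines the rule
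$$\hat r_{\mathrm{pen}}=\arg\max_{0\le r\le q}\{V_r-\mathrm{pen}(r)\}.$$
Ties have probability zero and are ignored. Monotonicity is no restriction, since replacing $\mathrm{pen}(r)$ by $\min_{s\ge r}\mathrm{pen}(s)$ does not change the rule. We write $\hat r(K)$ for the rule with $\mathrm{pen}(r)=Kr$.

**False discoveries.** Let $\varphi_D(j)=j/\max(D+j,1)$, which is nondecreasing and concave on $\mathbb N$. The FDR of $\hat r$ is $\mathbb E\,\varphi_D((\hat r-D)_+)$.

The ordered signals with $D$ active variables form a dense subset of $\Theta_D=\{\theta\in\mathbb R^q:\theta_k=0\text{ for }k>D\}$, and all expectations considered are continuous in $\theta$. The worst-case FDR over ordered signals is therefore
$$\mathrm{FDR}^*(\hat r)=\max_{0\le D\le q}\ \sup_{\theta\in\Theta_D}\mathbb E_\theta\,\varphi_D\big((\hat r-D)_+\big).$$

**Prediction.** The PR, evaluated on an independent copy of $Y$, equals $\sigma^2(n+R(\hat r))$, where
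$$R(\hat r)=\sigma^{-2}\,\mathbb E\|X\beta^*-X\hat\beta_{m_{\hat r}}\|^2=\mathbb E\Big[\sum_{k\le\hat r}\xi_k^2+\sum_{k>\hat r}\theta_k^2\Big].$$
The oracle risk is $R^*=\min_r\{r+\sum_{k>r}\theta_k^2\}$. For $C\geq1$, the best remainder in an oracle inequality with leading constant $C$ is
$$\Delta_C(\hat r)=\sup_{\theta\in\mathbb R^q}\{R(\hat r)-CR^*\}.$$

**The null random walk.** Let $Z_1,Z_2,\dots$ be i.i.d. $\mathcal N(0,1)$. For $t\ge2$, set $S_j=\sum_{k\le j}(Z_k^2-t)$. Let $M=\max_{j\ge0}S_j$, attained at time $T=T(t)$. We use Spitzer's identity ([8]; see also [17, XVIII.3], applied to the last ladder point): for $0<z\le1$ and $\lambda\ge0$,
$$\mathbb E\big[z^Te^{-\lambda M}\big]=\exp\Big\{\sum_{j\ge1}\frac1j\,\mathbb E\big[z^je^{-\lambda S_j}-1;\ S_j>0\big]\Big\}.\tag{2.1}$$

Write $f_j$ and $\bar F_j$ for the density and the survival function of $\chi^2_j$. By (2.1),
$$\mu(t):=\mathbb E\,T(t)=\sum_{j\ge1}\bar F_j(jt).$$
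Chernoff's bound gives, for $t\ge2$,
$$\bar F_j(jt)\le(te^{1-t})^{j/2}\le\rho^j,\qquad \rho=\sqrt{2/e}<e^{-0.15}.\tag{2.2}$$
Hence $\mu$ is continuous and strictly decreasing on $[2,\infty)$, and it decays exponentially.

## 3. Main results.

### 3.1 Intuitions.

With $D$ strong active variables, a penalty of slope $t$ selects $\mu(t)$ non-active variables on average. Its FDR is then about $\mu(t)/D$. This suggests letting the slope depend on the dimension, and we define
$$\kappa(x)=\min\{t\ge2:\mu(t)\le x\},\qquad \mathrm{pen}_\alpha(r)=\sum_{k=1}^r\kappa(\alpha k).$$
This penalty is concave, and it has Mallows' slope $2$ beyond dimension $\mu(2)/\alpha\approx0.94/\alpha$. For $\alpha=0.05$, its increments are approximately $4.5,\ 3.7,\ 3.3,\dots$

The difficulty is to show that no other penalty is cheaper. A competitor could alternate small increments with occasional large ones that cut off long runs of false discoveries. Proposition 3.2 shows that this does not help.

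### 3.2 The worst-case FDR of a penalty.

For a given penalty, define
$$T_D=\arg\max_{0\le j\le q-D}\Big\{\sum_{k\le j}Z_k^2-\mathrm{pen}(D+j)\Big\}.$$

**Proposition 3.1.** *For every penalty, $\mathrm{FDR}^*(\hat r_{\mathrm{pen}})=\max_{0\le D\le q}\mathbb E\,\varphi_D(T_D)$.*

The proof is in Subsection 6.1. The right-hand side involves neither $\beta^*$ nor the entries of $X$. It can therefore be evaluated beforehand, to choose $a$ so that $\mathrm{pen}_a$ meets a prescribed level in finite samples.

### 3.3 A comparison inequality.

**Proposition 3.2.** *Let $t\ge2$. Let $(g_j)_{j\ge0}$ be finitely supported, with $g_0=0$ and $0\le g_j\le g_{j-1}+t$ for $j\geq 1$. Put $T^g=\arg\max_{j\ge0}(S_j+g_j)$. Then, for every nondecreasing concave $\varphi:\mathbb N\to\mathbb R$,*
$$\mathbb E\,\varphi(T^g)\ge\mathbb E\,\varphi(T(t)).$$

The proof is in Subsection 6.2. In words, a nondecreasing penalty $tj-g_j$ lying below a linear one overfits more on average. This is false path by path, because a bonus at an early index can move the maximum to the left.

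### 3.4 The minimal penalty.

**Theorem 3.3.** *For every $\delta\in(0,1)$ there is $\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$, whatever $n$, $p$ and $X$.*

1. *We have $\mathrm{FDR}^*(\hat r_{\mathrm{pen}_\alpha})\le(1+\delta)\alpha$.*
2. *Every penalty with $\mathrm{FDR}^*(\hat r_{\mathrm{pen}})\le(1-\delta)\alpha$ satisfies*
$$\mathrm{pen}(r)\ge\mathrm{pen}_\alpha(r)\qquad\text{for all } r\le\min\{q,\ \mu(2)/\alpha\}.$$

The proof is in Subsection 6.3. Falling below $\mathrm{pen}_\alpha$ at a single dimension in this range is enough to push the worst-case FDR above $(1-\delta)\alpha$.

## 4. Cost of the FDR control in terms of PR.

### 4.1 Deterministic penalties.

For $K\ge2$, let
$$c(K)=\int_K^\infty\mu(t)\,dt=\int_0^\infty(\kappa(x)-K)_+\,dx=\sum_{j\ge1}\frac1j\,\mathbb E(\chi_j^2-Kj)_+ .$$
The three expressions agree by Fubini's theorem. Numerically, $c(2)\approx0.68$.

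**Theorem 4.1.**

1. *For all $\alpha>0$, $K\ge2$, $\eta\in(0,1/2]$ and every signal,*
$$R(\hat r_{\mathrm{pen}_\alpha})\le(1+4\eta)\Big\{(K-1)R^*+\frac{c(K)}\alpha\Big\}+\frac{14}\eta .$$
2. *Fix $C>1$. As $\alpha\to0$, uniformly over designs with $q\ge\mu(2)/\alpha$,*
$$\inf\big\{\Delta_C(\hat r_{\mathrm{pen}}):\ \mathrm{FDR}^*(\hat r_{\mathrm{pen}})\le\alpha\big\}\sim\frac{c(C+1)}{\alpha}.$$
3. *In the same regime, uniformly over penalties with $\mathrm{FDR}^*(\hat r_{\mathrm{pen}})\le\alpha$,*
$$\sup_\theta\big\{R(\hat r_{\mathrm{pen}})-R(\hat r(2))\big\}\ge\frac{c(2)-o(1)}{\alpha}.$$

The proof is in Subsection 6.4. A single penalty $\mathrm{pen}_a$, with $a\sim\alpha$, is asymptotically optimal for all $C>1$ at once. The lower bounds use only signals with $\theta_1\ge\theta_2\ge\dots\ge0$, so they still hold when the active variables are ranked by strength.

### 4.2 Data-dependent calibrations of $K$.

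Call a rule *calibrated* if, almost surely, it maximizes $V_r-Kr$ for some $K$, which may depend on the data in any way. This class contains Algorithm 1 of [2] and the slope heuristic of [1] applied to a linear penalty. Plugging in an estimated variance only changes the value of $K$.

**Theorem 4.2.** *For every $C\ge1$ there is $\gamma_C>0$ with the following property. If $d=\min\{q,\lfloor\gamma_C/\alpha\rfloor\}\ge2$, then every calibrated rule with $\mathrm{FDR}^*(\hat r)\le\alpha$ satisfies*
$$\Delta_C(\hat r)\ge5d.$$
*Moreover, each $\hat r_{\mathrm{pen}_a}$ is calibrated. Hence, for $C>1$ and $q\ge\mu(2)/\alpha$, the best remainder among calibrated rules is of exact order $1/\alpha$ as $\alpha\to0$.*

The proof is in Subsection 6.5.

### 4.3 Beyond penalized criteria.

Let $\tilde r$ be the smallest $r$ such that
$$V_r-2r\ge\max_s(V_s-2s)-3\log(1/\alpha).$$
This is a "smallest accepted" rule [15, 16]. It also matches the practice of preferring a smaller model whose AIC is close to the minimum [18]. We include it as a benchmark.

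**Proposition 4.3.** *For $\alpha\in(0,1)$, we have $\mathrm{FDR}^*(\tilde r)\le\alpha$. For all $\eta\in(0,1/2]$ and every signal,*
$$R(\tilde r)\le(1+4\eta)\{R^*+3\log(1/\alpha)\}+14/\eta .$$

The proof is in Subsection 6.6. In particular, $\Delta_C(\tilde r)=O(\log(1/\alpha))$ for every $C>1$.

## 5. Conclusions.

Uniform FDR control has its own minimal penalty, whose slope at dimension $r\le\mu(2)/\alpha$ solves $\mu(t)=\alpha r$. This determines the optimal trade-off between FDR and PR for penalized least squares, including the constant. Tuning $K$ from the data cannot change the order $1/\alpha$ of the cost. That order comes from the form of the procedure, since the same guarantee is available at logarithmic cost.

The sharp statements are asymptotic in $\alpha$, though uniform in the design, and they assume a known variance. We do not determine the minimal penalty beyond dimension $\mu(2)/\alpha$. The constant $\gamma_C$ obtained in Theorem 4.2 is very small, and its proof uses ordered signals whose coefficients are not decreasing. The sharp constant for calibrated rules, and their cost on decreasing signals, remain open.

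## 6. Proofs of theoretical results.

### 6.1 The worst-case FDR of a penalty.

***Proof of Proposition 3.1.*** Let $\theta\in\Theta_D$ and take $Z_k=\xi_{D+k}$. Then $D+T_D$ maximizes $V_r-\mathrm{pen}(r)$ over $r\ge D$. Hence $(\hat r_{\mathrm{pen}}-D)_+\le T_D$, with equality when $\hat r_{\mathrm{pen}}\ge D$. The probability of this last event tends to one as $\theta_1=\dots=\theta_D\to\infty$. ∎

### 6.2 The comparison inequality.

**Lemma 6.1.** *For $t\ge2$, the measure $\mathbb E[T;M\in dx]$ has a density $\psi$ satisfying $\psi(x)\le\frac12\mathbb P(M<x)$ for $x>0$.*

***Proof.*** Let $w(x)=\sum_{j\ge1}f_j(tj+x)$ for $x>0$. Differentiating (2.1) at $z=1$ gives
$$\mathbb E[Te^{-\lambda M}]=\mathbb E[e^{-\lambda M}]\int_0^\infty e^{-\lambda x}w(x)\,dx .$$
By uniqueness of Laplace transforms, the measure has density $\psi(x)=\mathbb E[w(x-M);M<x]$. It remains to show that $w\le1/2$.

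Each $f_j$ decreases on $[2j,\infty)$. Using $\Gamma(s)\ge\sqrt{2\pi}\,s^{s-1/2}e^{-s}$, we get
$$f_j(tj+x)\le f_j(2j)=\frac{j^{j/2-1}e^{-j}}{2\,\Gamma(j/2)}\le\frac{\rho^j}{4\sqrt{\pi j}} .$$
The function $s\mapsto s^{-1/2}e^{-0.15s}$ is convex, so its value at $j$ is at most its integral over $[j-\frac12,j+\frac12]$. Therefore
$$\sum_{j\ge1}\frac{\rho^j}{\sqrt j}\le\int_{1/2}^\infty\frac{e^{-0.15s}}{\sqrt s}\,ds\le\sqrt{\frac{\pi}{0.15}}-\sqrt2\,e^{-0.075}<3.3<2\sqrt\pi .$$
This gives $w<1/2$. ∎

***Proof of Proposition 3.2.*** Let $j$ be the last index with $g_j>0$, and let $g'$ be $g$ with this entry set to $0$. The sequence $g'$ satisfies the same assumptions. By induction, it suffices to prove that $\mathbb E\varphi(T^g)\ge\mathbb E\varphi(T^{g'})$.

Put $U=\max_{i<j}(S_i+g_i)-S_j$, and let $\tau<j$ be the maximizing index. Let $M'$ be the maximum of $(S_{j+i}-S_j)_{i\ge0}$, attained at time $T'$. The pair $(T',M')$ has the law of $(T,M)$ and is independent of $(\tau,U)$.

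Passing from $g'$ to $g$ changes the maximizer in exactly two cases:

- on $\{M'<U<g_j\}$, it moves from $\tau$ to $j$;
- on $\{U<M'<g_j\}$, it moves from $j+T'$ to $j$.

Let $v=\varphi(j)-\varphi(j-1)\ge0$. Monotonicity gives $\varphi(j)-\varphi(\tau)\ge v$, and concavity gives $\varphi(j+T')-\varphi(j)\le vT'$. Hence
$$\mathbb E\varphi(T^g)-\mathbb E\varphi(T^{g'})\ge v\,\Big\{\mathbb P(M'<U<g_j)-\mathbb E[T';\,U<M'<g_j]\Big\}.\tag{6.1}$$

Now write $U=H-Z_j^2$, where
$$H=\max_{i<j}(S_i+g_i)-S_{j-1}+t\ \ge\ g_{j-1}+t\ \ge\ g_j$$
is independent of $Z_j$. For $s>0$, we have $\bar F_1(s)=\int_s^\infty(2\pi y)^{-1/2}e^{-y/2}dy\le2f_1(s)$. So, for $0<x<g_j$, the density $f_U$ of $U$ satisfies
$$\mathbb P(U<x)=\mathbb E\,\bar F_1(H-x)\le2\,\mathbb E f_1(H-x)=2f_U(x).$$
Combining this with Lemma 6.1,
$$\mathbb E[T';\,U<M'<g_j]=\int_0^{g_j}\mathbb P(U<x)\,\psi(x)\,dx\le\int_0^{g_j}f_U(x)\,\mathbb P(M<x)\,dx=\mathbb P(M'<U<g_j).$$
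The right-hand side of (6.1) is thus nonnegative. ∎

### 6.3 The minimal penalty.

***Proof of Theorem 3.3.*** Set $L=\lceil14\log(1/\alpha)\rceil$ and $\Omega=\{\sum_{k\le j}Z_k^2<2j\text{ for all }j>L\}$. By (2.2),
$$\mathbb P(\Omega^c)\le\rho^{L+1}/(1-\rho)\le7\alpha^2 .$$
Since $\bar F_1(t)\sim\sqrt{2/(\pi t)}\,e^{-t/2}$ as $t\to\infty$, (2.2) also gives an absolute constant $A$ such that
$$\mu(t)-\bar F_1(t)=\sum_{j\ge2}\bar F_j(jt)\le\frac{te^{1-t}}{1-\rho}\le A\,\mu(t)^{3/2}\qquad(t\ge2).\tag{6.2}$$

**Part 1.** Fix $D$ and put $t=\kappa(\alpha(D+L))$, so that $\mu(t)\le\alpha(D+L)$.

All increments of $\mathrm{pen}_\alpha$ are at least $2$, so $T_D\le L$ on $\Omega$. The increments of index $D+1,\dots,D+L$ are at least $t$. Thus on $\Omega$ we have $S_{T_D}>S_i$ for every $i<T_D$, which forces $T_D\le T(t)$.

If $D\ge L^2$, the bound $\varphi_D(j)\le j/(D+1)$ gives
$$\mathbb E\varphi_D(T_D)\le\frac{\mu(t)}{D+1}+7\alpha^2\le\alpha\Big(1+\frac1L\Big)+7\alpha^2 .$$
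If $D<L^2$, we separate the events $T_D=1$, $2\le T_D\le L$ and $T_D>L$. By (6.2),
$$\mathbb E\varphi_D(T_D)\le\frac{\bar F_1\big(\kappa(\alpha(D+1))\big)}{D+1}+\sum_{j\ge2}\bar F_j(jt)+7\alpha^2\le\alpha+A(2\alpha L^2)^{3/2}+7\alpha^2 .$$
Both bounds are $(1+o(1))\alpha$, uniformly in $D$ and $q$. Proposition 3.1 concludes.

**Part 2.** Put $b=(1-\delta/2)\alpha$. By (6.2), we can fix $x_0\in(0,\mu(2))$, depending only on $\delta$, such that
$$\bar F_1(\kappa(x))\ge(1-\delta/2)x\qquad\text{for }0<x\le x_0 .$$
Let $k_0=\lfloor x_0/\alpha\rfloor$. By assumption and Proposition 3.1, $\mathbb E\varphi_D(T_D)\le(1-\delta)\alpha$ for all $D$.

*Step 1: small dimensions.* For $1\le k\le\min(k_0,q)$,
$$\bar F_1\big(\mathrm{pen}(k)-\mathrm{pen}(k-1)\big)\le\mathbb P(T_{k-1}\ge1)\le k\,\mathbb E\varphi_{k-1}(T_{k-1})\le(1-\delta)\alpha k<\bar F_1(\kappa(bk)).$$
So each of these increments exceeds $\kappa(bk)$. It follows that $\mathrm{pen}(r)\ge\mathrm{pen}_b(r)\ge\mathrm{pen}_\alpha(r)$ for $r\le\min(k_0,q)$.

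*Step 2: larger dimensions.* Let $k_0\le D\le\mu(2)/\alpha$ with $D+L\le q$, and put $t=\kappa(bD)$, so that $\mu(t)=bD$. We claim that, for small $\alpha$,
$$\mathrm{pen}(D+j)-\mathrm{pen}(D)>tj\quad\text{for some } 1\le j\le L.\tag{6.3}$$

Suppose not. Define $g_j=tj-\mathrm{pen}(D+j)+\mathrm{pen}(D)$ for $j\le L$, and $g_j=0$ for $j>L$. Then $g\ge0$, and $g_j\le g_{j-1}+t$ because the penalty is nondecreasing.

On $\Omega$ we have $T^g\le L$. The index $T^g$ then beats every smaller index in the criterion defining $T_D$, so $T^g\le T_D$. Proposition 3.2 and the bound $\varphi_D(j)\ge j/D-j^2/D^2$ yield
$$\mathbb E\varphi_D(T_D)\ge\mathbb E\varphi_D(T^g)-7\alpha^2\ge\mathbb E\varphi_D(T(t))-7\alpha^2\ge b-\frac{\mathbb E\,T(t)^2}{k_0^2}-7\alpha^2 .$$
By (2.2), $\mathbb E\,T(t)^2\le\sum_jj^2\rho^j<\infty$. The right-hand side is therefore $b-O(\alpha^2)$, with a constant depending only on $\delta$. This exceeds $(1-\delta)\alpha$ for small $\alpha$, a contradiction.

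*Step 3: chaining.* Fix $r$ with $k_0<r\le\min\{q,\mu(2)/\alpha\}$. Start from $D=k_0$. As long as $D\le r-L$, replace $D$ by $D+j$, with $j$ given by (6.3).

The inequality $\mathrm{pen}(D)\ge\mathrm{pen}_b(D)$ holds initially by Step 1. It is preserved at each move because $\kappa$ is nonincreasing. The process stops at some $D\in(r-L,r]$, whence
$$\mathrm{pen}(r)\ge\mathrm{pen}(D)\ge\mathrm{pen}_b(r)-L\,\kappa(bk_0)=\mathrm{pen}_b(r)-O(\log(1/\alpha)).$$

The continuous function $\kappa((1-\delta/2)x)-\kappa(x)$ has a positive minimum $c_\delta$ on $[x_0/4,x_0]$. Keeping only the terms with $k_0/2\le k\le k_0$, we get
$$\mathrm{pen}_b(r)-\mathrm{pen}_\alpha(r)\ge c_\delta k_0/2 .$$
This is of order $1/\alpha$, so it dominates the logarithmic loss for small $\alpha$. ∎

### 6.4 The cost of deterministic penalties.

Write $B_r=\sum_{k>r}\theta_k^2$.

**Lemma 6.2.** *Let $\mathrm{pen}(r)\ge2r$ for all $r$, and let $h\ge0$. Suppose that $V_{\hat r}-\mathrm{pen}(\hat r)\ge\max_r\{V_r-\mathrm{pen}(r)\}-h$. Put $Q=\min_r\{B_r+\mathrm{pen}(r)-r\}+h$. Then, for $\eta\in(0,1/2]$,*
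$$R(\hat r)\le(1+4\eta)Q+14/\eta .$$

***Proof.*** Let $N_r=\sum_{k\le r}(\xi_k^2-1)$ and $G_r=\sum_{k>r}\theta_k\xi_k$. Up to a term that does not depend on $r$,
$$\mathrm{pen}(r)-V_r=B_r+\mathrm{pen}(r)-r+2G_r-N_r .$$
Compare $\hat r$ with the deterministic index attaining $Q$, and take expectations. With $W=\mathbb E[B_{\hat r}+\hat r]$, this gives
$$W\le Q+\mathbb EN_{\hat r}-2\,\mathbb EG_{\hat r},\qquad R(\hat r)=W+\mathbb EN_{\hat r}.$$

We have $\log\mathbb Ee^{\lambda(\xi_1^2-1)}\le\lambda^2/(1-2\lambda)\le2\lambda^2$ for $0\le\lambda\le1/4$. So $\exp\{\frac\eta2(N_r-\eta r)\}$ is a supermartingale. Also, $\exp\{\frac\eta2(-2G_r-\eta B_r)\}$ is a martingale as $r$ decreases from $q$. Both start at $1$.

By the maximal inequality, each of $\max_r(N_r-\eta r)$ and $\max_r(-2G_r-\eta B_r)$ exceeds $x\geq0$ with probability at most $e^{-\eta x/2}$. Hence
$$\mathbb EN_{\hat r}\le\eta\,\mathbb E\hat r+2/\eta,\qquad-2\,\mathbb EG_{\hat r}\le\eta\,\mathbb EB_{\hat r}+2/\eta .$$
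Thus $(1-\eta)W\le Q+4/\eta$ and $R(\hat r)\le(1+\eta)W+2/\eta$. We conclude with $\frac{1+\eta}{1-\eta}\le1+4\eta\le3$. ∎

***Proof of Theorem 4.1.***

**Upper bounds.** Since $\kappa$ is nonincreasing,
$$\mathrm{pen}_\alpha(r)\le Kr+\sum_{k\ge1}(\kappa(\alpha k)-K)_+\le Kr+c(K)/\alpha .$$
Lemma 6.2 applies with $h=0$ and $Q\le(K-1)R^*+c(K)/\alpha$. This proves Part 1.

For Part 2, fix $\delta\in(0,1)$ and let $a=\alpha/(1+\delta)$. By Theorem 3.3, $\mathrm{FDR}^*(\hat r_{\mathrm{pen}_a})\le\alpha$ for small $\alpha$. Apply Part 1 with $K=1+C/(1+4\eta)$, which is at least $2$ for small $\eta$. We obtain
$$\alpha\,\Delta_C(\hat r_{\mathrm{pen}_a})\le(1+\delta)(1+4\eta)\,c(K)+14\alpha/\eta .$$
Let $\alpha\to0$, and then $\delta,\eta\to0$.

**Lower bounds.** Fix $C\ge1$ and $\delta\in(0,1)$, and set
$$K=C+1,\qquad a=\frac{\alpha}{1-\delta},\qquad d=\Big\lfloor\frac{\mu(K)}a\Big\rfloor\le q,\qquad\ell=\lceil d^{3/4}\rceil .$$
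Let $\hat r=\hat r_{\mathrm{pen}}$ satisfy $\mathrm{FDR}^*(\hat r)\le\alpha$. For small $\alpha$, Theorem 3.3 gives $\mathrm{pen}\ge\mathrm{pen}_a$ on $\{0,\dots,d\}$.

Take the decreasing signal
$$\theta_k=\sqrt{\kappa(ak)-1-\delta}\quad(k\le d),\qquad\theta_k=0\quad(k>d).$$
Then $\mathbb EV_r=\mathrm{pen}_a(r)-\delta r$ for $r\le d$. Moreover $\mathrm{Var}(V_d)=\sum_{k\le d}(2+4\theta_k^2)=O(d)$, because $\mathrm{pen}_a(d)\le Kd+c(K)/a$.

Each of the following events has probability tending to one, uniformly in $q$ and in the penalty:

- $\max_{r\le d}|V_r-\mathbb EV_r|\le d^{2/3}$, by Kolmogorov's inequality;
- $V_{\min(d+\ell,q)}-V_d\le2\ell$, by (2.2);
- $\hat r\le d+\ell$, since the FDR constraint gives $\mathbb P(\hat r>d+\ell)\le\alpha(d+\ell)/\ell$.

On their intersection, for small $\alpha$,
$$V_r-\mathrm{pen}(r)\le\begin{cases}-\delta\ell+d^{2/3}<0,&\ell<r\le d,\\[2pt] -\delta d+d^{2/3}+2\ell<0,&d<r\le\min(d+\ell,q).\end{cases}$$
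The criterion vanishes at $r=0$, so $\hat r\le\ell$ on this intersection. Therefore $R(\hat r)\ge(1-o(1))B_\ell$.

As $a\ell\to0$, convergence of monotone Riemann sums gives
$$aB_\ell\longrightarrow\int_0^{\mu(K)}(\kappa(x)-1-\delta)\,dx=c(K)+(C-\delta)\mu(K).$$
Since $ad\to\mu(K)$, we obtain
$$\liminf_{\alpha\to0}\ \alpha\,\{R(\hat r)-Cd\}\ge(1-\delta)\{c(K)-\delta\mu(K)\}.\tag{6.4}$$
We have $R^*\le d$, so letting $\delta\to0$ completes Part 2.

For Part 3, take $C=1$. Lemma 6.2 with $\eta=d^{-1/2}$ gives $R(\hat r(2))\le d+O(\sqrt d)$ at the same signal. Combine this with (6.4) and let $\delta\to0$. ∎

### 6.5 Data-dependent calibrations.

***Proof of Theorem 4.2.*** Put $s=5\sqrt C$, $b=s+5$, $\gamma_C=e^{-b^2}/16$ and $D=d-1\ge1$. With $(e_k)$ the canonical basis of $\mathbb R^q$, let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under
$$\theta^0=s\sqrt D\,e_D,\qquad\theta^1=\theta^0+b\,e_{D+1}.$$

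*Dimensions above $D$ are rarely selected.* Since $\theta^0\in\Theta_D$, the FDR constraint gives $\mathbb P_0(\hat r>D)\le\alpha(D+1)\le\gamma_C$. The likelihood ratio $d\mathbb P_1/d\mathbb P_0$ has second moment $e^{b^2}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality,
$$\mathbb P_1(\hat r>D)\le\sqrt{e^{b^2}\gamma_C}=1/4 .$$

*Dimensions $1,\dots,D$ are rarely available.* Under $\mathbb P_1$, the sequence $(V_j/j)_{1\le j<D}$ is a nonnegative reverse martingale with mean $1$. It stays below $8$ with probability at least $7/8$. With probability at least $3/4$, this holds together with $|\xi_D|\le2$ and $|\xi_{D+1}|\le2$. On that event,
$$8<(s-2)^2\le V_D/D\le8+(s+2)^2<(s+3)^2\le y_{D+1}^2 .$$
Consequently $V_j/j<V_{D+1}/(D+1)$ for all $1\le j\le D$. For every real $K$, it follows that
$$V_j-Kj<\frac j{D+1}\big\{V_{D+1}-K(D+1)\big\}\le\max\big\{0,\ V_{D+1}-K(D+1)\big\}.$$
So no value of $K$ selects a dimension in $\{1,\dots,D\}$.

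*Conclusion.* The two steps give $\mathbb P_1(\hat r=0)\ge1/2$. At $\theta^1$ we have $R^*\le d$, and $D\ge d/2$. Hence
$$\Delta_C(\hat r)\ge\tfrac{25}2CD-Cd\ge5d .$$

Finally, let $\hat r=\hat r_{\mathrm{pen}_a}$ and $K=\kappa(a(\hat r+1))$. By concavity, for every $r$,
$$V_r-V_{\hat r}\le\mathrm{pen}_a(r)-\mathrm{pen}_a(\hat r)\le K(r-\hat r).$$
This rule is therefore calibrated, and Theorems 3.3 and 4.1 give the matching upper bound. ∎

### 6.6 Beyond penalized criteria.

***Proof of Proposition 4.3.*** Let $\theta\in\Theta_D$ and $h=3\log(1/\alpha)$. If $\tilde r>D$, then $\hat r(2)\ge\tilde r>D$ and the index $D$ is not accepted. Hence $\sum_{k=1}^j(\xi_{D+k}^2-2)>h$ for some $j$.

Since $\mathbb Ee^{(\xi_1^2-2)/3}=\sqrt3\,e^{-2/3}<1$, the maximal inequality for supermartingales bounds the probability of this event by $e^{-h/3}=\alpha$. This bounds the FDR. The risk bound is Lemma 6.2 with $\mathrm{pen}(r)=2r$. ∎
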